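# CORRELATION PURSUIT REVISITED: A SHORT PROOF OF SELECTION CONSISTENCY FOR GAUSSIAN INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation pursuit (COP) is a stepwise method for selecting variables in index models. Zhong, Zhang, Zhu and Liu (2012) established its selection consistency for a diverging number of normal predictors, with fixed slices, a known number of indices, and bounds on the covariance spectrum and the signal strength. In this article, their result is given a short, self-contained proof. The sample is compared with itself: a single random variable, the difference between the Pillai traces of the full fit and of the fit on the true indices, controls all subsets of predictors at once, and its mean is found by symmetry. One of the original conditions is not needed. Moreover, when the squared coefficient norms of the true predictors are at least of order $n^{-\xi_0}$, the argument allows $p=o(n^{1-\xi_0})$ predictors, where the original conditions imply $p=o(n^{1/2-\xi_0})$.

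**Keywords:** correlation pursuit; Pillai trace; selection consistency; sliced inverse regression; stepwise selection

## 1. Introduction

A stepwise procedure chooses its own path through the subsets of $p$ predictors. Its analysis therefore calls for bounds that hold over many subsets simultaneously. In linear regression such bounds come from the geometry of nested projections. They are less immediate when the link between the response and the predictors is unknown and the selection criterion is built from eigenvalues.

Consider a response $Y$ and a predictor vector $X\in\mathbb R^p$ with covariance matrix $\Sigma$. The index model of Li (1991) can be written as

$$Y\perp X\mid \eta'X,\qquad \eta'\Sigma\eta=I_K, \tag{1}$$

where $\eta$ is a $p\times K$ matrix. Write $\eta^j$ for its $j$th row. The aim of variable selection is to recover the set $\mathscr T=\{j:\eta^j\ne0\}$ of true predictors.

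Zhong et al. (2012) introduced COP, which adds and deletes predictors according to their effect on the $K$ leading eigenvalues of sliced inverse regression (SIR). Their main result, selection consistency, has two halves, their Theorems 3.3 and 3.4. With probability tending to one, every set that misses a true predictor can be improved substantially by adding one, and no set containing $\mathscr T$ can be improved substantially. Their argument bounds the population gain from below and then shows, through Bernstein-type bounds, that the sample eigenvalue sums are close to the population sums uniformly over subsets. These two steps are their Lemmas 8.1 and 8.2, whose proofs are omitted from their appendix.

Jiang and Liu (2014) obtained a parallel result for a likelihood-ratio version of COP when $X$ is normal within each slice, under essentially the same restriction on $p$. Yu et al. (2016) replaced the leading eigenvalues by a trace, and proved stepwise consistency for fixed $p$ and a screening property for large $p$. Lin et al. (2018) showed that, under regularity conditions, SIR estimates the index space consistently as soon as $p/n\to0$. They pointed out that the results of Zhong et al. and of Jiang and Liu are confined to $p$ below $\sqrt n$.

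In this article, we prove both halves without introducing the population eigenvalues of any subset. We use two reference fits to the same sample: SIR on all $p$ predictors, and SIR on the $K$ true indices $\eta'X$. Let $\Delta$ be the difference of their traces. By monotonicity, $\Delta$ bounds the gain from any addition to a set containing $\mathscr T$. For every subset, it also bounds the sum of the eigenvalues that COP discards. Rotational symmetry gives $E\Delta=O(p/n)$. These observations replace the uniform deviation lemma, and the rest is a least-squares calculation. Under the original conditions, the only tail bounds needed are those of Markov and Chebyshev.

Several ingredients are known. The reading of SIR as a correlation analysis is due to Chen and Li (1998); see also Fung et al. (2002). The formula for the increase in the trace when one variable is added appears in Zhong et al. (2012), Yu et al. (2016) and McKeague and Zhang (2022). Averaging over the missing predictors is a standard device for forward regression (Wang 2009; Das and Kempe 2011). Our use of it gives a sample counterpart of Lemma 8.1 of Zhong et al. and of the similar population bound of Yu et al. Separating the index space from its complement is common in high-dimensional SIR (Lin et al. 2018; Huang et al. 2023), as is bounding overfitted models by the full model in linear regression. Our contribution is to reduce both halves of the COP theorem to the one quantity $\Delta$.

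Section 2 describes COP through projections and states a deterministic inequality. Section 3 gives the consistency theorems, Section 4 applies them to the output of the algorithm, and Section 5 comments on their scope. Complete proofs are in the Appendix.

## 2. Correlation Pursuit in Terms of Projections

### 2.1. SIR on a subset of predictors

Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. Let the nonrandom slices $S_1,\dots,S_H$ partition the range of $Y$. Denote by $\mathbf X$ the $n\times p$ matrix with rows $(\mathbf x_i-\bar{\mathbf x})'$. We suppose that $\mathbf X$ has rank $p$, which holds almost surely for nonsingular normal predictors when $n>p$.

Let $Q$ be the orthogonal projection of $\mathbb R^n$ that replaces each coordinate by the average over its slice. Its rank is at most $H$. The two matrices used by SIR are

$$\hat\Sigma=\frac{\mathbf X'\mathbf X}{n-1},\qquad \hat M=\sum_h\frac{n_h}{n}(\bar{\mathbf x}_h-\bar{\mathbf x})(\bar{\mathbf x}_h-\bar{\mathbf x})'=\frac{\mathbf X'Q\mathbf X}{n},$$

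where $n_h$ and $\bar{\mathbf x}_h$ are the size and mean of slice $h$, and empty slices are omitted.

For $\mathscr A\subseteq\{1,\dots,p\}$, the estimated squared profile correlation $\hat\lambda_k^{\mathscr A}$ is the $k$th largest eigenvalue of $\hat\Sigma_{\mathscr A}^{-1}\hat M_{\mathscr A}$, formed from the principal submatrices indexed by $\mathscr A$. It is zero for $k>|\mathscr A|$. Let $\mathbf X_{\mathscr A}$ consist of the columns indexed by $\mathscr A$, let $P_{\mathscr A}$ be the orthogonal projection onto their span, and let $\mu_1^{\mathscr A}\ge\mu_2^{\mathscr A}\ge\cdots$ be the eigenvalues of $QP_{\mathscr A}Q$. Since products $AB$ and $BA$ have the same nonzero eigenvalues,

$$\hat\lambda_k^{\mathscr A}=\frac{n-1}{n}\,\mu_k^{\mathscr A},\qquad 0\le\mu_k^{\mathscr A}\le1. \tag{2}$$

If the range of an orthogonal projection $P$ is enlarged, $QPQ$ increases in the positive semidefinite order, so none of its ordered eigenvalues decreases. We refer to this fact as *monotonicity*.

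### 2.2. The COP procedure

For $t\notin\mathscr A$, write $\mathscr A+t=\mathscr A\cup\{t\}$. The statistic of Zhong et al. (2012) is

$$\mathrm{COP}_{1:K}^{\mathscr A+t}=n\sum_{k=1}^K\frac{\hat\lambda_k^{\mathscr A+t}-\hat\lambda_k^{\mathscr A}}{1-\hat\lambda_k^{\mathscr A+t}}. \tag{3}$$

It serves both for adding $t$ to $\mathscr A$ and for deleting $t$ from $\mathscr A+t$. The procedure alternates between two steps. It adds the outside predictor with the largest statistic if that statistic exceeds a threshold $c_e$. It deletes the selected predictor with the smallest statistic if that statistic is below a threshold $c_d$. It stops when neither move is possible.

### 2.3. Two reference fits

Put $\mathbf V=\mathbf X\eta$, a matrix of rank $K$. Let $P_X$ and $P_V$ project onto the column spaces of $\mathbf X$ and $\mathbf V$, and let $\mu_k^X$ and $\mu_k^V$ be the ordered eigenvalues of $QP_XQ$ and $QP_VQ$. Then $\mu_k^V=0$ for $k>K$, while $\mu_1^V$ and $\mu_K^V$ are the maximum and minimum of $\|Q\mathbf Va\|^2/\|\mathbf Va\|^2$ over $a\neq0$. Define

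$$\Delta=\operatorname{tr}\{Q(P_X-P_V)\}=\sum_{k\le K}(\mu_k^X-\mu_k^V)+\sum_{k>K}\mu_k^X. \tag{4}$$

This is a difference of two traces of the kind introduced by Pillai (1955). By monotonicity, *every term on the right of (4) is nonnegative*.

We measure the signal in the sample by the number $s\ge0$ given by

$$s^2=\frac{\mu_K^V\,\lambda_{\min}^2(\mathbf X'\mathbf X)\,b^2}{\lambda_{\max}(\mathbf X'\mathbf X)\,\lambda_{\max}(\mathbf V'\mathbf V)},\qquad b=\min_{j\in\mathscr T}\|\eta^j\|. \tag{5}$$

**Proposition 2.1.** *For every data set in which $\mathbf X$ has rank $p$, and for every $\mathscr A$, the following hold.*

*(a) If $\mathscr T\subseteq\mathscr A$, $t\notin\mathscr A$ and $\mu_1^V+\Delta<1$, then*

$$\mathrm{COP}_{1:K}^{\mathscr A+t}\le\frac{n\Delta}{1-\mu_1^V-\Delta}.$$

*(b) If $\mathscr T\not\subseteq\mathscr A$, then, with $x_+=\max(x,0)$,*

$$\max_{t\in\mathscr A^c\cap\mathscr T}\mathrm{COP}_{1:K}^{\mathscr A+t}\ge(n-1)\big(s-2\sqrt\Delta\big)_+^2.$$

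Neither bound depends on $\mathscr A$. Uniformity over subsets is thus settled before any probability is computed.

## 3. Theoretical Properties

### 3.1. Conditions

Throughout, model (1) holds, the number of slices $H$ is fixed, and COP is run with the true $K\geq1$. The distribution of $(X,Y)$ may depend on $n$. Zhong et al. take the columns of $\eta$ to be the principal profile correlation directions, but we use only (1).

Let $\mathbf v=\eta'(X-EX)$, $p_h=\Pr(Y\in S_h)$ and $L_h=E(\mathbf v\mid Y\in S_h)$. Set $M_{H,K}=\sum_hp_hL_hL_h'$, omitting slices of probability zero.

**Condition A.** $X$ is multivariate normal, and the eigenvalues of $\Sigma$ lie between positive constants $\tau_{\min}$ and $\tau_{\max}$.

**Condition B.** $\lambda_{\min}(M_{H,K})>\omega_H$ for a constant $\omega_H>0$.

**Condition C.** $\|\eta^j\|^2>\varpi n^{-\xi_0}$ for all $j\in\mathscr T$, where $\varpi>0$ and $\xi_0\ge0$ are constants.

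**Condition D.** $p\to\infty$ and $p=o(n^{\varrho_0})$, where $\varrho_0\ge0$ and $2\varrho_0+2\xi_0<1$.

These are Conditions 5, 6, 8 and 9 of Zhong et al. Their Condition 7, on moments within slices, is not used. Condition B forces $K\le H$, so $K$ is bounded.

### 3.2. Selection consistency

Define $\vartheta=\varpi\,\omega_H\,\tau_{\min}^2/(2\tau_{\max})$. A maximum over an empty collection is taken to be zero.

**Theorem 3.1.** *Suppose that Conditions A–C hold and $p=o(n^{1-\xi_0})$. Then, for every constant $c<2\vartheta$,*

$$\Pr\Big(\min_{\mathscr A:\,\mathscr A^c\cap\mathscr T\ne\varnothing}\ \max_{t\in\mathscr A^c\cap\mathscr T}\mathrm{COP}_{1:K}^{\mathscr A+t}>c\,n^{1-\xi_0}\Big)\to1.$$

**Theorem 3.2.** *Suppose that Conditions A and B hold and $p=o(n)$. Then*

$$\max_{\mathscr A:\,\mathscr A^c\cap\mathscr T=\varnothing}\ \max_{t\in\mathscr A^c}\mathrm{COP}_{1:K}^{\mathscr A+t}=O_P(p).$$

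Condition D implies both $p=o(n^{1-\xi_0})$ and $p=o(n^\varrho)$ for every $\varrho\ge\varrho_0$. Taking $c=\vartheta$ therefore gives the following.

**Corollary 3.1.** *Under Conditions A–D,*

$$\Pr\Big(\min_{\mathscr A:\,\mathscr A^c\cap\mathscr T\ne\varnothing}\ \max_{t\in\mathscr A^c\cap\mathscr T}\mathrm{COP}_{1:K}^{\mathscr A+t}\ge\vartheta n^{1-\xi_0}\Big)\to1, \tag{6}$$

*and, for every $C>0$ and $\varrho\ge\varrho_0$,*

$$\Pr\Big(\max_{\mathscr A:\,\mathscr A^c\cap\mathscr T=\varnothing}\ \max_{t\in\mathscr A^c}\mathrm{COP}_{1:K}^{\mathscr A+t}<Cn^\varrho\Big)\to1. \tag{7}$$

Statement (6) is Theorem 3.3 of Zhong et al., with the same constant. Statement (7) contains their Theorem 3.4, which requires $\varrho>1/2+\varrho_0$.

In their display (23), the outer maximum is printed over $\mathscr A^c\cap\mathscr T\ne\varnothing$. This is a misprint. Their discussion, their display (24) and their proof all concern $\mathscr T\subseteq\mathscr A$, and the printed version would contradict (6) for $1/2+\varrho_0<\varrho<1-\xi_0$.

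## 4. Implementation Issues: Thresholds and Termination

The theorems describe the sets at which COP can stop. To draw a conclusion about its output, one must also exclude an endless cycle of additions and deletions. We do so for the thresholds suggested by Zhong et al.

**Corollary 4.1.** *Assume the conditions of Theorem 3.1, and let $c_e=\vartheta n^{1-\xi_0}$ and $c_d=c_e/2$. With probability tending to one, for every initial set, COP stops after finitely many moves and returns $\mathscr T$.*

The termination argument adapts the classical one for stepwise regression (Miller 1996). Apart from a size penalty, the increments of the potential function are the likelihood-ratio statistics of Jiang and Liu (2014). These thresholds involve unknown constants, and the corollary does not cover their selection by cross-validation.

## 5. Discussion

The COP statistic is formed from differences of eigenvalues computed on the same data. Comparing each eigenvalue with its population value introduces sampling errors that largely cancel in those differences. Comparing with SIR on $\eta'X$ preserves the cancellation. This is why the proof is short, and also why the bound for irrelevant predictors is of order $p$ rather than $p\sqrt n$.

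The method has limits. Normality, which the original theorems also assume, is used directly in computing $E\Delta$. Markov's inequality gives the convergence that the theorems assert, but not exponential error probabilities. The full fit requires $p<n$, although COP itself never has to compute it. We do not claim that the rates are optimal, and we have not treated the limiting null distributions of the statistics or the estimation of $K$.

## Appendix

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### A.1 PROOF OF PROPOSITION 2.1

Let $D_t=\sum_{k\le K}(\mu_k^{\mathscr A+t}-\mu_k^{\mathscr A})$. By (2) and monotonicity, the numerators in (3) are nonnegative, and the denominators are positive and lie between $1-\mu_1^X$ and $1$. Hence

$$\mathrm{COP}_{1:K}^{\mathscr A+t}\ge(n-1)D_t,\qquad (1-\mu_1^X)\,\mathrm{COP}_{1:K}^{\mathscr A+t}\le nD_t. \tag{8}$$

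*(a)* If $\mathscr T\subseteq\mathscr A$, the columns of $\mathbf V$ lie in the span of $\mathbf X_{\mathscr A}$, so

$$\mu_k^V\le\mu_k^{\mathscr A}\le\mu_k^{\mathscr A+t}\le\mu_k^X.$$

By (4), $D_t\le\Delta$ and $\mu_1^X\le\mu_1^V+\Delta$. Now apply (8).

*(b)* Let $\mathscr U=\mathscr A^c\cap\mathscr T$, and let $\eta_{\mathscr U}$ consist of the corresponding rows of $\eta$. Let $R=(I-P_{\mathscr A})\mathbf X_{\mathscr U}$, with columns $r_t$, $t\in\mathscr U$. The rows of $\eta$ outside $\mathscr A\cup\mathscr U$ vanish. Thus $(I-P_{\mathscr A})\mathbf V=R\eta_{\mathscr U}$, and $R'\mathbf V=R'R\,\eta_{\mathscr U}$.

Every vector $Ra$ equals $\mathbf X\tilde a$ for some $\tilde a$ that agrees with $a$ on $\mathscr U$. Hence $\lambda_{\min}(R'R)\ge\lambda_{\min}(\mathbf X'\mathbf X)$, and

$$\sum_{t\in\mathscr U}\|\mathbf V'r_t\|^2=\|R'R\,\eta_{\mathscr U}\|_F^2\ge|\mathscr U|\,\lambda_{\min}^2(\mathbf X'\mathbf X)\,b^2.$$

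Choose $t\in\mathscr U$ whose term is at least the average, and put $u=r_t/\|r_t\|$. We have $\|r_t\|^2\le\lambda_{\max}(\mathbf X'\mathbf X)$ and $\mathbf V'u=\mathbf V'P_Vu$. Therefore

$$\|QP_Vu\|^2\ \ge\ \mu_K^V\|P_Vu\|^2\ \ge\ \frac{\mu_K^V\,\|\mathbf V'u\|^2}{\lambda_{\max}(\mathbf V'\mathbf V)}\ \ge\ s^2. \tag{9}$$

Since $P_{\mathscr A+t}=P_{\mathscr A}+uu'$, taking traces and using (4) gives

$$\|Qu\|^2=\sum_{k\ge1}(\mu_k^{\mathscr A+t}-\mu_k^{\mathscr A})\le D_t+\sum_{k>K}\mu_k^X\le D_t+\Delta. \tag{10}$$

Finally, $P_X-P_V$ is an orthogonal projection, so $\|Q(P_X-P_V)\|_F^2=\Delta$. As $P_Xu=u$, (9) and (10) yield

$$s\le\|QP_Vu\|\le\|Qu\|+\|Q(P_X-P_V)u\|\le\sqrt{D_t}+2\sqrt\Delta.$$

The claim follows from (8). ∎

### A.2 PROOF OF THEOREMS 3.1 AND 3.2

We use three estimates, proved in A.3. None involves a subset of predictors.

**Lemma A.1.** *Suppose that Conditions A and B hold and $p=o(n)$. Then*

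*(i) $\Delta=O_P(p/n)$;*

*(ii) $\varepsilon:=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I_p\|=o_P(1)$;*

*(iii) $\mu_K^V\ge\omega_H-o_P(1)$ and $\mu_1^V\le1-1/(8H^2)+o_P(1)$.*

By (ii), the eigenvalues of $\hat\Sigma$ lie between $(1-\varepsilon)\tau_{\min}$ and $(1+\varepsilon)\tau_{\max}$. Since $\Sigma^{1/2}\eta$ has orthonormal columns, (ii) also gives

$$\|\mathbf V'\mathbf V/(n-1)-I_K\|\le\varepsilon. \tag{11}$$

Assume the conditions of Theorem 3.1. Substituting these bounds, (iii) and Condition C into (5), we obtain

$$n^{\xi_0}s^2\ge\frac{\omega_H\tau_{\min}^2\varpi}{\tau_{\max}}-o_P(1)=2\vartheta-o_P(1).$$

By (i), $n^{\xi_0}\Delta=O_P(p/n^{1-\xi_0})=o_P(1)$. The lower bound in Proposition 2.1(b) is therefore at least $\{2\vartheta-o_P(1)\}n^{1-\xi_0}$. This proves Theorem 3.1.

Under the conditions of Theorem 3.2, (i) and (iii) give $1-\mu_1^V-\Delta\ge1/(9H^2)$ with probability tending to one. On this event the upper bound in Proposition 2.1(a) is at most $9H^2n\Delta=O_P(p)$. This proves Theorem 3.2. ∎

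### A.3 PROOF OF LEMMA A.1

Take $n>p+1$, and write $\mathbf v_i=\eta'(\mathbf x_i-EX)$.

*(i)* Complete $\eta$ to a square matrix $(\eta,\zeta)$ with $\Sigma$-orthonormal columns. Then $\mathbf w=\zeta'(X-EX)$ is standard normal and independent of $\mathbf v$. By (1), it is independent of $(\mathbf v,Y)$.

Condition on all the pairs $(\mathbf v_i,y_i)$. This fixes $Q$. It also fixes the orthogonal complement $N$ of the span of the constant vector and the columns of $\mathbf V$, which has dimension $n-1-K$. The range of $P_X-P_V$ is spanned by the projections onto $N$ of the columns of $\mathbf X\zeta$. These are $p-K$ independent standard normal vectors in $N$.

The conditional mean of $P_X-P_V$ is thus invariant under all orthogonal transformations of $N$, vanishes on $N^\perp$, and has trace $p-K$. It must equal $\frac{p-K}{n-1-K}P_N$, where $P_N$ projects onto $N$. Consequently

$$E\Delta=\frac{p-K}{n-1-K}\,E\operatorname{tr}(QP_N)\le\frac{Hp}{n-1}.$$

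Since $\Delta\ge0$, Markov's inequality gives (i).

*(ii)* The matrix $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ is distributed as $G'G/m$, where $m=n-1$ and $G$ is an $m\times p$ matrix of independent standard normal entries. Its mean is $I_p$, and its entries have variance at most $2/m$. Hence

$$E\varepsilon^2\le E\|G'G/m-I_p\|_F^2\le2p^2/m.$$

This proves (ii) under Condition D, which is all that Corollary 3.1 requires.

For the wider range $p=o(n)$, we use a standard bound (Davidson and Szarek 2001, Theorem II.13): for $p\le m$ and $x>0$, all singular values of $G$ lie within $\sqrt p+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$. Taking $x=m^{1/4}$ gives (ii).

*(iii)* Let $h_i$ be the index of the slice containing $y_i$. Put $\mathbf z_i=\mathbf v_i-L_{h_i}$, and let $\mathbf Z$ have rows $\mathbf z_i'$. The $\mathbf z_i$ are independent and identically distributed, with

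$$E\mathbf z_i\mathbf z_i'=I_K-M_{H,K},\qquad E\|\mathbf z_i\|^4\le16E\|\mathbf v\|^4=16K(K+2),$$

where the bound follows from Jensen's inequality. Chebyshev's inequality gives $\mathbf Z'\mathbf Z/n=I_K-M_{H,K}+o_P(1)$.

Given the slice indices, $Q$ is fixed and the $\mathbf z_i$ are independent with mean zero. Also $\sum_iQ_{ii}^2\le\operatorname{tr}Q\le H$. By the Cauchy–Schwarz inequality,

$$E\operatorname{tr}(\mathbf Z'Q\mathbf Z)=E\sum_iQ_{ii}\|\mathbf z_i\|^2\le\big(Hn\,E\|\mathbf z_1\|^4\big)^{1/2}=o(n).$$

The columns of $\mathbf V-\mathbf Z$ are constant on slices, so $(I-Q)\mathbf V=(I-Q)\mathbf Z$. Using (11), which rests only on (ii), we find

$$\frac{\mathbf V'Q\mathbf V}{n}=\frac{\mathbf V'\mathbf V-\mathbf Z'\mathbf Z+\mathbf Z'Q\mathbf Z}{n}=M_{H,K}+o_P(1).$$

Thus $\mu_K^V$ and $\mu_1^V$ differ by $o_P(1)$ from the smallest and largest eigenvalues of $M_{H,K}$. The first assertion now follows from Condition B.

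For the second, let $a\in\mathbb R^K$ be a unit vector. If $|a'\mathbf z_1|\le1/(2H)$, the standard normal variable $a'\mathbf v_1$ lies in one of at most $H$ fixed intervals of length $1/H$. This has probability at most $1/\sqrt{2\pi}<1/2$. Therefore

$$1-a'M_{H,K}a=E(a'\mathbf z_1)^2\ge\frac1{8H^2},$$

which completes the proof. ∎

### A.4 PROOF OF COROLLARY 4.1

Since $\operatorname{Cov}(\mathbf v)=I_K$, we have $\omega_H<1$. By (1) and Condition C, $\varpi n^{-\xi_0}<\|\eta\|^2\le1/\tau_{\min}$. Hence $c_e/n\le1/2$, and so $n\log(1+c_e/n)\ge c_e/2=c_d$. Define

$$\Phi(\mathscr A)=-n\sum_{k\le K}\log(1-\hat\lambda_k^{\mathscr A})-c_d|\mathscr A|.$$

If $x_k\ge0$ denotes the $k$th ratio in (3), then $\Phi(\mathscr A+t)-\Phi(\mathscr A)+c_d=n\sum_k\log(1+x_k)$. It follows that

$$n\log\big(1+\mathrm{COP}_{1:K}^{\mathscr A+t}/n\big)\le\Phi(\mathscr A+t)-\Phi(\mathscr A)+c_d\le\mathrm{COP}_{1:K}^{\mathscr A+t}.$$

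The left inequality shows that every addition strictly increases $\Phi$. The right inequality shows the same for every deletion. No set can be revisited, so the procedure stops.

With probability tending to one, the event in Theorem 3.1 holds with $c=\vartheta$, and the maximum in Theorem 3.2 is below $c_d$. On this event, any set that misses a true predictor admits an addition, and any set that strictly contains $\mathscr T$ admits a deletion. The procedure can therefore stop only at $\mathscr T$. ∎
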